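# Two Environments Identify Independent Component Analysis with Orthogonal Coordinate Transformations, Except at Two Resonances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear independent component analysis with an auxiliary variable when the Jacobian of the mixing has orthogonal columns. We prove that two environments give global identifiability in every dimension, provided that the observed log-likelihood ratio is a Morse function and that, at one of its critical points, no two eigenvalues of its Hessian are in ratio 1:1 or 2:1. The mixing and the sources are nonparametric, and neither analyticity nor boundary conditions are required. Both exceptional ratios lead to counterexamples. With three environments, an explicit condition on the sources alone identifies every mixing in the class, and three is optimal for conditions of this kind.

## 1 Introduction

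Nonlinear Independent Component Analysis (ICA) is ill-posed without further structure (Hyvärinen & Pajunen, 1999). The best understood remedy is to observe the data in several environments, indexed by an auxiliary variable. For $d$ sources, $2d+1$ sufficiently different environments are enough (Hyvärinen et al., 2019; see also Khemakhem et al., 2020). Linear growth in $d$ cannot be avoided in general, even for volume preserving mixings (Buchholz, 2023, Corollary 1).

A second remedy is to restrict the mixing. A prominent choice is the class of orthogonal coordinate transformations (OCTs), whose Jacobians have orthogonal columns (Gresele et al., 2021; Ghosh et al., 2023). Buchholz (2023) asked whether the two remedies are stronger in combination and singled out OCTs as the case of interest. He also showed that earlier arguments, in particular that of Yang et al. (2022), control the Jacobian at just one point, the mode of the sources.

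We answer this question for OCTs. The number of environments drops from $2d+1$ to two under a condition on the observed distributions (Theorem 1). The condition excludes two ratios between eigenvalues of a Hessian. The ratio 1:1 is familiar from linear ICA, while the ratio 2:1 is a nonlinear effect, and neither exclusion can be dropped (Theorem 3). Three suitable environments identify every OCT (Corollary 1), and no comparable statement holds for two (Theorem 4). If only some sources change between the two environments, these are still recovered individually (Theorem 2).

The closest earlier result is due to Buchholz et al. (2022). For a single distribution they prove identifiability of conformal maps, and they rule out deformations of an OCT that are analytic in the deformation parameter and trivial near the boundary. Simon et al. (2026) state a single-distribution result for analytic OCTs that extend non-degenerately to the closed latent domain, under a further assumption on the relative frames of any two candidate mixings. We need no assumptions of these types. A dimension-free number of environments, namely three, was obtained by Montagna & Locatello (2026) for the different class of triangular Jacobians. For unrestricted mixings, Kong et al. (2023) recover $k$ changing sources from $2k+1$ environments.

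Section 2 introduces the model. Section 3 contains the identifiability results and the steps of the proof, and Section 4 contains the counterexamples. Longer proofs are collected in Appendix A.

**Notation** Smooth means $C^\infty$. A box is a product of open intervals, possibly unbounded. A function is *Morse* if its Hessian is invertible at every critical point. It is *flat* at a point if it vanishes there together with all its derivatives. We write $\mathrm{Diag}(d)$ for the diagonal matrices and $e_1,\dots,e_d$ for the standard basis. The set $\mathcal S_{\max}$ consists of the diffeomorphisms between boxes that permute the coordinates and reparametrize each of them separately.

## 2 Setting

Let $n\ge d\ge2$. We denote by $\mathcal F_{\rm OCT}$ the set of smooth embeddings $f:\Omega\to\mathbb R^n$ of boxes $\Omega\subset\mathbb R^d$ with $Df^\top Df\in\mathrm{Diag}(d)$ everywhere. A *model* with $K+1$ environments is given by

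$$x=f(s),\qquad s\sim p_u(s)=\prod_i p_{u,i}(s_i),\qquad u=0,\dots,K, \tag{1}$$

where $f\in\mathcal F_{\rm OCT}$ and the $p_u$ are smooth positive probability densities on $\Omega$. The corresponding measures are $\mathbb P_u$.

**Definition 1.** Two models $(f,p)$ and $(g,q)$ are *equivalent* if $f$ and $g$ have the same image $M$ and $f_*\mathbb P_u=g_*\mathbb Q_u$ for all $u$. The model $(f,p)$ is *identifiable* if $g^{-1}\circ f\in\mathcal S_{\max}$ for every equivalent model $(g,q)$.

Equality of the images is the usual convention that makes $g^{-1}\circ f$ a diffeomorphism. The competing densities $q_u$ are arbitrary, so the source distributions are treated as unknown.

For two environments, the data determine the log-likelihood ratio

$$\ell=\ln\frac{\mathrm d f_*\mathbb P_1}{\mathrm d f_*\mathbb P_0}:M\to\mathbb R .$$

The volume factor of $f$ cancels in the ratio, so

$$\ell(f(s))=\sum_i a_i(s_i),\qquad a_i=\ln (p_{1,i}/p_{0,i}). \tag{2}$$

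A point $f(s^*)$ is critical for $\ell$ exactly when $a_i'(s_i^*)=0$ for all $i$. There the Hessian of $\ell$ is a well-defined quadratic form on the tangent space of $M$. Its eigenvalues with respect to the Euclidean inner product are

$$\lambda_i=\frac{a_i''(s_i^*)}{|\partial_if(s^*)|^2}. \tag{3}$$

Up to order, these numbers depend only on the observed distributions and the critical point.

**Definition 2.** Nonzero numbers $\lambda_1,\dots,\lambda_d$ are *resonant* if $\lambda_i/\lambda_j\in\{1,2\}$ for some $i\ne j$, and *non-resonant* otherwise.

## 3 Identifiability from Two Environments

### 3.1 The main result and its consequences

**Theorem 1.** *Consider a model with two environments. If $\ell$ is a Morse function and has a critical point with non-resonant eigenvalues, then the model is identifiable.*

*Remark* 1. A critical point exists whenever each source has the same finite mean in both environments, for example when the sources are centered. Indeed, if $a_i'$ had no zero, then $p_{1,i}-p_{0,i}$ would change sign at a single point $t_0$. This would give $\int(t-t_0)(p_{1,i}-p_{0,i})\,\mathrm dt\neq0$.

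Some assumption of this type is needed. If the environments only shift the mean of a standard Gaussian and $f=\mathrm{id}$, then every rotation gives an equivalent model.

*Remark* 2. For Gaussian sources whose variances all change, $\ell$ is Morse and has exactly one critical point $f(s^*)$. Given $f$ and $s^*$, resonance confines the vector of precision differences to finitely many hyperplanes. Hence each OCT is identified by almost every pair of Gaussian environments.

The eigenvalues in (3) involve the mixing. One more environment removes this dependence.

**Corollary 1.** *Let $\gamma_i=(\ln(p_{u,i}/p_{0,i}))_{u=1}^K$, and assume that $\gamma_i'$ and $\gamma_i''$ have no common zero. Suppose that there is a point $s^*$ such that $\gamma_i'(s_i^*)=0$ for all $i$ and the unit vectors $\gamma_i''(s_i^*)/|\gamma_i''(s_i^*)|$ are pairwise different. Then the model is identifiable for every $f\in\mathcal F_{\rm OCT}$.*

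The condition can be met with $K=2$ in every dimension. For centered Gaussian sources with variances $\sigma_{u,i}^2$, it asks that the vectors

$$\big(\sigma_{0,i}^{-2}-\sigma_{1,i}^{-2},\ \sigma_{0,i}^{-2}-\sigma_{2,i}^{-2}\big),\qquad i=1,\dots,d,$$

are nonzero and point in different directions.

Sources that do not change can also be handled.

**Theorem 2.** *Consider a model with two environments and let $1\le k<d$. Assume that $a_1,\dots,a_k$ are Morse functions, that $p_{0,i}=p_{1,i}$ for $i>k$, and that $\lambda_1,\dots,\lambda_k$ are non-resonant at some critical point of $\ell$. Then for every equivalent model the map $h=g^{-1}\circ f$ has, after a permutation of its components, the form*

$$h(s)=\big(h_1(s_1),\dots,h_k(s_k),\bar h(s_{k+1},\dots,s_d)\big).$$

The proof is in Appendix A.3.

### 3.2 A rigidity result

Consider two equivalent models. After reparametrizing the sources, we may assume that both boxes equal $\mathbb R^d$. Set $h=g^{-1}\circ f$ and $c_i=|\partial_if|^{-2}$. The chain rule gives $Dh\,(Df^\top Df)^{-1}Dh^\top=(Dg^\top Dg)^{-1}\circ h$. Writing $p=p_0$, $q=q_0$ and $b_i=\ln(q_{1,i}/q_{0,i})$, we obtain

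$$\sum_k c_k\,\partial_kh_i\,\partial_kh_j=0\quad\text{for } i\ne j, \tag{4}$$

$$p=(q\circ h)\,|\det Dh|, \tag{5}$$

$$a(s):=\sum_ia_i(s_i)=\sum_ib_i(h_i(s)). \tag{6}$$

Only these relations are used below. Thus $h$ is any smooth diffeomorphism of $\mathbb R^d$ satisfying (4)–(6), where the $c_i$ are smooth and positive, the $a_i,b_i$ are smooth, and $p=\prod p_i$ and $q=\prod q_i$ are smooth positive probability densities. Permuting or reparametrizing the components of $h$ preserves this setting. We collect the off-diagonal entries of $Dh$ in

$$m=(m_{ij})_{i\ne j},\qquad m_{ij}=\partial_jh_i .$$

**Proposition 1.** *Let all $a_i$ be Morse functions and let $s^*$ be a critical point of $a$. Each of the following conditions implies $h\in\mathcal S_{\max}$:*

1. *The numbers $\lambda_i=c_i(s^*)a_i''(s_i^*)$ are non-resonant.*
2. *We have $m(s)=O(|s-s^*|^3)$.*

The second statement also applies at resonance. It says that an equivalent model is determined, up to $\mathcal S_{\max}$, by its derivatives up to third order at one critical point.

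*Proof of Theorem 1.* The critical set of $a$ is the product of the critical sets of the $a_i$, and it is nonempty. Hence every $a_i$ is Morse, and Proposition 1 applies. $\square$

*Proof of Corollary 1.* For every $\zeta\in\mathbb R^K$, relation (6) holds with $a_i=\zeta\cdot\gamma_i$ and the corresponding combinations $b_i$. For almost every $\zeta$, these $a_i$ are Morse. On $\{\gamma_i'\ne0\}$ this follows from parametric transversality, because $(t,\zeta)\mapsto\zeta\cdot\gamma_i'(t)$ is a submersion there. The zeros of $\gamma_i'$ are isolated, and each excludes only a hyperplane of vectors $\zeta$.

A resonance at $s^*$ means that $\zeta\cdot(c_i\gamma_i''-\kappa c_j\gamma_j'')=0$ for some $i\neq j$ and $\kappa\in\{1,2\}$. The vector in parentheses is nonzero by assumption. So Proposition 1 applies for almost every $\zeta$. $\square$

### 3.3 From one point to the whole space

We now describe the proof of Proposition 1. Throughout, the $a_i$ are Morse and $s^*=0$. The lemmas are proved in Appendices A.1 and A.2.

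Consider a point where $m=0$, and a ball around it on which all $\delta_i=\partial_ih_i$ are nonzero. Put $\omega_i=c_i\delta_i$. In the ring of smooth functions on this ball, let $\mathcal I$ be the ideal generated by the $m_{ij}$. Let $\mathcal J$ be the ideal generated by the $m_{ij}$ and their first derivatives. Differentiation maps $\mathcal I^2$ into $\mathcal I$, and $\mathcal I$ into $\mathcal J$.

**Lemma 1.** *For $i\ne j$ and $k\notin\{i,j\}$,*

$$\omega_im_{ji}+\omega_jm_{ij}\in\mathcal I^2, \tag{7}$$

$$\partial_km_{ij}\in\mathcal I, \tag{8}$$

$$c_ia_i'\,\partial_im_{ij}-c_ja_j'\,\partial_jm_{ij}\in\mathcal I, \tag{9}$$

$$c_i\,\partial_i^2m_{ij}-c_j\,\partial_j^2m_{ij}\in\mathcal J. \tag{10}$$

Relation (8) is a form of Dupin's theorem on orthogonal systems (see Darboux, 1910). Relation (10) is a wave equation, and a linearized system of this kind underlies the local result of Buchholz et al. (2022). The second environment contributes the transport equation (9). At a critical point, the wave and transport equations are almost incompatible.

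**Lemma 2.**

1. *If the $\lambda_i$ are pairwise different, then $Dh(0)$ is diagonal after permuting the components of $h$.*
2. *If $m$ vanishes at $0$ to a finite order $r\ge1$, then $r\le2$ and the $\lambda_i$ are resonant.*

The first part is the pointwise argument of Yang et al. (2022), in the form isolated by Buchholz (2023). The second part gives flatness of $m$. Since $h$ need not be analytic, we also need unique continuation. Let $\Gamma$ be the union of all axis-parallel lines through critical points of $a$. This set is connected, because the critical set is a product.

**Lemma 3.** *If $m$ is flat at a point of $\Gamma$, then $m$ vanishes in a neighborhood of that point.*

To move away from $\Gamma$, we use the Riemannian metric $\sum_ic_i^{-1}\mathrm ds_i^2$. The norm of a covector is then $|\xi|_c^2=\sum_ic_i\xi_i^2$. For signs $\varepsilon_i,\tilde\varepsilon_i\in\{\pm1\}$ define

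$$w=\sum_i\varepsilon_ia_i(s_i),\qquad \tilde w=\sum_i\tilde\varepsilon_ib_i(h_i),\qquad Y=\operatorname{grad}w,\qquad\tilde Y=\operatorname{grad}\tilde w. \tag{11}$$

The differentials of the summands in each sum are orthogonal, so the signs do not affect the length of the gradient. By (6), both functions solve the same eikonal equation:

$$|\mathrm dw|_c=|\mathrm da|_c=|\mathrm d\tilde w|_c. \tag{12}$$

The method of characteristics gives the next lemma, which does not need the Morse assumption.

**Lemma 4.** *If $Y=\tilde Y$ at one point of a trajectory of $Y$, then $Y=\tilde Y$ along the entire trajectory.*

This lets us restrict $h$ to coordinate planes, where conservation of probability along the level curves of $a$ determines it.

**Lemma 5.** *Suppose that $m=0$ in a neighborhood of $\Gamma$. After reparametrizing its components, $h$ is the identity on every plane $\operatorname{span}(e_i,e_j)$.*

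The last step adapts the classical fact that an orthogonal system is determined by data on its coordinate planes (Darboux, 1910).

**Lemma 6.** *If $m_{ij}=0$ on $\operatorname{span}(e_i,e_j)$ for all $i\neq j$, then $m=0$ on $\mathbb R^d$.*

*Proof of Proposition 1.* Under either condition, Lemma 2 shows that $m$ is flat at $0$, after a permutation if necessary. The points of $\Gamma$ at which $m$ is flat form a closed set. By Lemma 3 this set is also open in $\Gamma$. It therefore equals $\Gamma$, and $m$ vanishes near $\Gamma$. Lemmas 5 and 6 now give $m=0$ everywhere, so each $h_i$ depends only on $s_i$. $\square$

### 3.4 Takeaway

For OCTs, the information available at one critical point does determine the mixing, once it is propagated by the differential equations. The number of environments is independent of $d$ because (8) reduces the problem to pairs of sources, and one likelihood ratio supplies the missing equation (9) for all pairs at once. The functions $c_i$ were arbitrary, so the results hold equally for mixings into any Riemannian manifold.

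## 4 Counterexamples at the Resonances

Our examples are planar, with further sources appended. We first construct the map $h$ and then find mixings that realize it.

**Lemma 7.** *Let $h$ be a smooth diffeomorphism of $\mathbb R^2$ and let $\rho>0$ be a smooth function with*

$$\partial_1h_1\,\partial_1h_2+\rho\,\partial_2h_1\,\partial_2h_2=0. \tag{13}$$

*Then there are $f,g\in\mathcal F_{\rm OCT}$ with values in $\mathbb R^2$ such that $f=g\circ h$ and $|\partial_1f|^2=\rho\,|\partial_2f|^2$.*

*Proof.* By the existence of isothermal coordinates and the uniformization theorem, $\mathbb R^2$ with any smooth Riemannian metric is conformally diffeomorphic to the Euclidean plane or the unit disc (see Jost, 2006). Let $f$ be such a diffeomorphism for the metric $\mathrm ds_1^2+\rho^{-1}\mathrm ds_2^2$, and set $g=f\circ h^{-1}$. Then $(Df^\top Df)^{-1}$ is a positive multiple of $\mathrm{Diag}(1,\rho)$. By (13), the matrix $(Dg^\top Dg)^{-1}\circ h=Dh\,(Df^\top Df)^{-1}Dh^\top$ is diagonal. $\square$

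### 4.1 Both resonances occur

**Theorem 3.** *Let $\lambda_1,\dots,\lambda_d$ be resonant. There is a non-identifiable model with $n=d$ and two centered Gaussian environments such that $\ell$ has exactly one critical point, with eigenvalues $\lambda_1,\dots,\lambda_d$.*

For the ratio 1:1 one rotates isotropic Gaussians. For the ratio 2:1 we use a rotation whose angle depends on the position. Let $R_\alpha$ be the rotation by $\alpha$ and set

$$\eta=\frac{s_1}{\sqrt{1+s_1^2}},\qquad\theta=\arctan\frac{s_2}{\sqrt{1+s_1^2}},\qquad h(s)=R_{\theta(s)/2}\,s. \tag{14}$$

**Lemma 8.** *The map in (14) is a diffeomorphism of $\mathbb R^2$ that does not belong to $\mathcal S_{\max}$. It satisfies $|h(s)|=|s|$ and $\det Dh=1+\eta/2$. Moreover, (13) holds for a smooth positive function $\rho$ with $\rho(0)=1/2$.*

The computation is in Appendix A.4.

*Proof of Theorem 3.* Exchanging the environments reverses the signs of the eigenvalues, and scaling the mixing rescales them. Further eigenvalues can be prescribed by appending, to both mixings, coordinates $x_i=s_i$ with centered Gaussian sources of suitable variances. It therefore suffices to give one planar example for each ratio.

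Let $q_u$ be the density of $\mathcal N(0,\sigma_u^2\mathrm{Id}_2)$, where $\sigma_0\ne\sigma_1$. For the ratio 1:1, take $p_u=q_u$, $g=\mathrm{id}$ and $f=R_{\pi/4}$.

For the ratio 2:1, take $p_u=(1+\eta(s_1)/2)\,q_u$. This is a product probability density because $\eta$ is odd; it is the skewing construction of Azzalini (1985). Lemma 8 gives $h_*\mathbb P_u=\mathbb Q_u$. Lemma 7 then yields equivalent models $(f,p)$ and $(g,q)$ with $g^{-1}\circ f=h$. Since $a_1''=a_2''$, equation (3) gives $\lambda_2/\lambda_1=\rho(0)=1/2$. The Gaussian model $(g,q)$ has the required properties. $\square$

### 4.2 Two environments do not suffice for all mixings

Apart from a Morse assumption, the hypothesis of Corollary 1 involves only the log-densities near one point, up to additive constants. For $d\geq3$, no such condition works with two environments.

**Theorem 4.** *Let $d\ge3$, and let $p_0,p_1$ be source densities such that $a=\ln(p_1/p_0)$ is Morse and has a critical point $s^*$. There is a non-identifiable model with $n=d$ whose log-likelihood ratio is Morse and whose source densities are constant multiples of $p_0,p_1$ in a neighborhood of $s^*$.*

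*If $p_0,p_1$ are centered Gaussians, this neighborhood can be taken to contain any given bounded set, and the new sources can be taken arbitrarily close to the given ones in total variation.*

The proof, given in Appendix A.4, combines Lemma 7 with the planar measure preserving flow of Buchholz et al. (2022). The assumption $d\ge3$ ensures that two of the numbers $a_i''(s_i^*)$ have the same sign. For two sources with opposite signs, Theorem 1 applies to every mixing.

### 4.3 Takeaway

Among models with a Morse log-likelihood ratio, a list of eigenvalues guarantees identifiability if and only if it is non-resonant. In the 2:1 example we have $Dh(0)=\mathrm{Id}$, although $h$ mixes the sources. The Jacobian at the critical point therefore cannot detect this failure. The same two ratios are known from mechanics, where they distinguish the planar harmonic oscillators that separate in more than one orthogonal coordinate system (Friš et al., 1965).

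## 5 Conclusion

Orthogonality of the Jacobian columns makes the number of environments in nonlinear ICA independent of the dimension. Two environments suffice under a sharp spectral condition on the observed likelihood ratio, and three suffice for all mixings under a condition on the sources. Our results concern exact distributions, and they do not cover likelihood ratios without critical points. They also do not decide every individual resonant model. In particular, we do not know whether two exactly Gaussian environments with pairwise different variance ratios identify every OCT. By Theorem 4, for $d\geq3$ such a result could not survive small changes of the tails.

## A Proofs

### A.1 Proofs of the local statements in Section 3.3

Derivatives of $a_i$ are evaluated at $s_i$, and those of $b_i$ at $h_i(s)$.

*Proof of Lemma 1.* The terms $k=i$ and $k=j$ in (4) are $\omega_im_{ji}$ and $\omega_jm_{ij}$. All other terms belong to $\mathcal I^2$, which proves (7).

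For distinct $i,j,k$ put

$$T_i=\frac{\partial_j\partial_kh_i}{\omega_i},\qquad T_j=\frac{\partial_i\partial_kh_j}{\omega_j},\qquad T_k=\frac{\partial_i\partial_jh_k}{\omega_k}.$$

Applying $\partial_k$ to (7) and dividing by $\omega_i\omega_j$ gives $T_i+T_j\in\mathcal I$. The same holds for the other two pairs. Hence $2T_i\in\mathcal I$, which is (8).

Next we apply $\partial_i\partial_j$ to (6):

$$\sum_k\big(b_k''\,\partial_ih_k\,\partial_jh_k+b_k'\,\partial_i\partial_jh_k\big)=0. \tag{15}$$

Together with (8), this yields $b_i'\partial_im_{ij}+b_j'\partial_jm_{ji}\in\mathcal I$. Differentiating (6) once gives $b_k'-a_k'/\delta_k\in\mathcal I$ for every $k$. From (7) we have $\partial_jm_{ji}+(\omega_j/\omega_i)\partial_jm_{ij}\in\mathcal I$. Substituting these relations and multiplying by $\omega_i$ proves (9).

For (10), the Leibniz formula gives $\det Dh=(1+R)\prod_k\delta_k$ with $R\in\mathcal I^2$. The function $1+R$ has no zero and equals $1$ at the center of the ball, so it is positive. Also $\ln(1+R)$ is a smooth multiple of $R$, so its second derivatives lie in $\mathcal J$. Taking logarithms in (5) and applying $\partial_i\partial_j$, we find

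$$\sum_k\partial_i\partial_j\ln q_k(h_k)+\sum_k\partial_i\partial_j\ln|\delta_k|\in\mathcal J.$$

For each $k$, one of the indices $i,j$ differs from $k$; call it $l$. Then $\partial_l\ln q_k(h_k)\in\mathcal I$ and $\partial_l\delta_k=\partial_km_{kl}\in\mathcal J$. So the first sum lies in $\mathcal J$, and the second equals $\sum_k\partial_i\partial_j\partial_kh_k/\delta_k$ modulo $\mathcal J$. The terms with $k\notin\{i,j\}$ lie in $\mathcal J$ by (8). We are left with

$$\frac{\partial_i^2m_{ij}}{\delta_i}+\frac{\partial_j^2m_{ji}}{\delta_j}\in\mathcal J.$$

By (7), $\partial_j^2m_{ji}+(\omega_j/\omega_i)\partial_j^2m_{ij}\in\mathcal J$. Substituting and multiplying by $\omega_i$ proves (10). $\square$

*Proof of Lemma 2.* Let $J=Dh(0)$. Since $J$ is invertible, (6) shows that $b_i'(h_i(0))=0$ for all $i$. Let $A,B,C$ be the diagonal matrices with entries $a_i'',b_i'',c_i$ at $s=0$. Then $A=J^\top BJ$, and $\tilde C=JCJ^\top$ is diagonal by (4). Therefore

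$$J\,(CA)=(\tilde CB)\,J.$$

The matrix $CA$ has diagonal entries $\lambda_i$. If these are distinct, each row of $J$ has at most one nonzero entry. This proves the first claim.

Now let $m$ vanish to exact order $r\ge1$, and let $\hat m\neq0$ be the homogeneous part of degree $r$ of its Taylor series. Elements of $\mathcal I^2$, $\mathcal I$ and $\mathcal J$ are $O(|s|^{r+1})$, $O(|s|^r)$ and $O(|s|^{r-1})$, respectively. Evaluate the coefficients $c_i,\delta_i,\omega_i,b_i''$ at $s=0$. The lowest order terms of (7), (8) and (10) give

$$\omega_i\hat m_{ji}=-\omega_j\hat m_{ij},\qquad\partial_k\hat m_{ij}=0\quad(k\ne i,j),\qquad c_i\partial_i^2\hat m_{ij}=c_j\partial_j^2\hat m_{ij}. \tag{16}$$

Since $J$ is diagonal, $b_i'(h_i(s))=b_i''\delta_is_i+O(|s|^2)$ and $b_i''\delta_i=\lambda_i/\omega_i$. The terms with $k\notin\{i,j\}$ in (15) are $O(|s|^{r+1})$, by (8) and because $b_k'(h_k(s))=O(|s|)$. The part of degree $r$ of (15) is therefore

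$$\frac{\lambda_i}{\omega_i}(1+s_i\partial_i)\hat m_{ij}+\frac{\lambda_j}{\omega_j}(1+s_j\partial_j)\hat m_{ji}=0.$$

By (16), this becomes

$$\lambda_i(1+s_i\partial_i)\hat m_{ij}=\lambda_j(1+s_j\partial_j)\hat m_{ij}. \tag{17}$$

Choose $i,j$ with $\hat m_{ij}\ne0$. This polynomial is a combination of monomials $s_i^\mu s_j^\nu$ with $\mu+\nu=r$. By (17), each monomial that occurs satisfies

$$\frac{\lambda_i}{\lambda_j}=\frac{\nu+1}{\mu+1}.$$

This determines $(\mu,\nu)$, so $\hat m_{ij}$ is a multiple of a single monomial. The last equation in (16) then reads

$$c_i\,\mu(\mu-1)\,s_i^{\mu-2}s_j^\nu=c_j\,\nu(\nu-1)\,s_i^\mu s_j^{\nu-2},$$

which forces $\mu,\nu\le1$. Hence $r\le2$ and $\lambda_i/\lambda_j\in\{1/2,1,2\}$. $\square$

*Proof of Lemma 3.* Let $m$ be flat at $s^0\in\Gamma$. Put $\alpha_i=\sqrt{c_i}\,a_i'$. For fixed $i\ne j$, let

$$P=c_i\,\partial_i^2m_{ij},\qquad Q=\sqrt{c_ic_j}\,\partial_i\partial_jm_{ij}.$$

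We apply $\sqrt{c_i}\,\partial_i$ and $\sqrt{c_j}\,\partial_j$ to (9) and use (10). This gives $\alpha_iP-\alpha_jQ\in\mathcal J$ and $\alpha_iQ-\alpha_jP\in\mathcal J$. Adding and subtracting,

$$(\alpha_i-\alpha_j)(P+Q)\in\mathcal J,\qquad(\alpha_i+\alpha_j)(P-Q)\in\mathcal J.$$

Modulo $\mathcal J$, the derivative $\partial_j^2m_{ij}$ equals $P/c_j$ by (10), and all remaining second derivatives of $m_{ij}$ vanish by (8). Thus $U=(m,Dm)$ satisfies, near $s^0$,

$$\chi\,|DU|\le C\,|U|,\qquad\text{where }\ \chi=\min_{i\ne j,\ \pm}|\alpha_i\pm\alpha_j|. \tag{18}$$

At $s^0\in\Gamma$, at most one $\alpha_i$ is nonzero. So if $\alpha_i\pm\alpha_j$ vanishes at $s^0$, then $a_i'=a_j'=0$ there, and

$$\partial_i(\alpha_i\pm\alpha_j)(s^0)=\sqrt{c_i(s^0)}\,a_i''(s_i^0)\ne0.$$

We can therefore choose a ball $B$ around $s^0$ and a nonempty open set $V$ of unit vectors with the following property. For each function $\alpha_i\pm\alpha_j$, either the function has no zero in $B$, or its derivative in every direction $v\in V$ has no zero in $B$.

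Restrict $U$ to a chord of $B$ with direction in $V$, parametrized by arc length $\tau$. Near any $\tau_0$ we have $\chi\ge\kappa|\tau-\tau_0|$ for some $\kappa>0$. Gronwall's inequality and (18) give

$$|U(\tau_0\pm\tau)|\le(\tau/\epsilon)^{C/\kappa}\,|U(\tau_0\pm\epsilon)|$$

for small $0<\epsilon<\tau$. If the restriction is flat at $\tau_0$, letting $\epsilon\to0$ shows that it vanishes near $\tau_0$. Its flat points thus form an open and closed subset of the chord. Consequently $U$ vanishes on every such chord that contains a point where $U$ is flat.

Fix $v\in V$ and a small $\tau>0$. The chords through $s^0$ with directions in $V$ cover an open neighborhood $N$ of $s^0+\tau v$, so $U=0$ on $N$. The chords through $N$ with direction $v$ cover a neighborhood of $s^0$, so $U=0$ there as well. $\square$

### A.2 Proofs of the global statements in Section 3.3

*Proof of Lemma 4.* For the Levi-Civita connection, symmetry of the Hessian gives $\nabla_YY=\frac12\operatorname{grad}|\mathrm dw|_c^2$, and likewise for $\tilde Y$. By (12), the trajectories of both fields solve the same second order equation

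$$\nabla_{\dot x}\dot x=\tfrac12\operatorname{grad}|\mathrm da|_c^2.$$

Along a trajectory of $Y$, the set of times at which $Y=\tilde Y$ is closed. At such a time, the trajectory of $\tilde Y$ through the same point has the same velocity, so the two trajectories coincide for nearby times. The set is therefore also open. $\square$

We will use the following description of the flow of $Y$, whose components are $Y_i=\varepsilon_ic_ia_i'(s_i)$. Assume that $a$ has a critical point, and fix a starting point $s$. If $a_i'(s_i)=0$, put $v_i=s_i$. Otherwise, let $I_i$ be the component of $\{a_i'\ne0\}$ containing $s_i$, let $v_i$ be a finite endpoint of $I_i$, and choose $\varepsilon_i$ so that

$$\varepsilon_i\,(t-v_i)\,a_i'(t)>0\quad\text{for }t\in I_i. \tag{19}$$

Backward in time, coordinates of the first kind are constant. Those of the second kind move monotonically toward $v_i$ and, by uniqueness, stay in $I_i$. The trajectory remains in a compact set, so it exists for all negative times and converges. Its limit is a zero of $Y$ and therefore equals $v$.

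*Proof of Lemma 5.* **Step 1: normalization.** Near each point of $\Gamma$, the component $h_i$ is a function of $s_i$ alone. Its germ at $s_i$ is locally constant, hence constant, as the point moves along a line of $\Gamma$ with direction $e_j$, $j\ne i$.

The map $h$ sends the $i$-th axis into the line $h(0)+\mathbb Re_i$. The image is open in this line, and it is closed because $h$ is a homeomorphism of $\mathbb R^d$. Hence $k_i(t)=h_i(te_i)$ is a diffeomorphism of $\mathbb R$. We replace $h_i$ by $k_i^{-1}\circ h_i$. The germ of $h_i$ is now the identity along the $i$-th axis.

Every critical point of $a$, and every point of another axis, can be joined to the $i$-th axis along lines of $\Gamma$ with directions different from $e_i$. Thus $h=\mathrm{id}$ near all axes and near all critical points. Restricting (5) and (6) to the axes shows that $p_i/q_i$ and $a_i-b_i$ are constant. We may therefore take $q=p$ and $b_i=a_i$. Moreover, $\det Dh>0$ everywhere.

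**Step 2: restriction to a cell.** It suffices to treat $\operatorname{span}(e_1,e_2)$. Since the $a_i$ are Morse, a dense subset of this plane is covered by the cells

$$E=I_1\times I_2\times\{0\},$$

where $I_i$ is a component of $\{a_i'\ne0\}$. Fix a cell. Choose $v_i$ and $\varepsilon_i$ for $i=1,2$ as in (19), put $\varepsilon_k=1$ for $k\ge3$, and let $\tilde\varepsilon=\varepsilon$. Backward trajectories of $Y$ starting in $E$ stay in $E$ and converge to the critical point $v=(v_1,v_2,0,\dots,0)$.

Let $N$ be an open neighborhood of $v$ on which $h=\mathrm{id}$. Then $Y=\tilde Y$ on $N$. The points whose $Y$-trajectory meets $N$ form an open set containing $E$, and $Y=\tilde Y$ on this set by Lemma 4. There, (4) gives

$$Yh_k=\varepsilon_k\,a_k'(h_k)\,|\mathrm dh_k|_c^2\qquad\text{for all }k. \tag{20}$$

Along a trajectory, (20) is a scalar differential equation for $h_k$ whose equilibria are the critical points of $a_k$. Since $h=\mathrm{id}$ on $N$, uniqueness implies that on $E$ we have $h_k=0$ for $k\ge3$ and $h_i\in I_i$ for $i=1,2$. Thus $h(E)\subset E$.

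Let $k\ge3$ and $\xi=\mathrm dh_k$. Since (20) holds on an open set, we may differentiate it. On $E$ we have $a_k'(h_k)=a_k'(0)=0$, and so

$$Y\xi_j+\sum_l(\partial_jY_l)\,\xi_l=a_k''(0)\,|\xi|_c^2\,\xi_j,\qquad j=1,\dots,d.$$

This is an ordinary differential equation for $\xi$ along each trajectory in $E$. The coordinate function $s_k$ also satisfies (20) and vanishes on $E$, so $\mathrm ds_k$ solves the same equation. The two solutions agree in $N$. Hence $\mathrm dh_k=\mathrm ds_k$ on $E$.

It follows that $\det Dh=\det D(h|_E)$ on $E$. By (5) and (6), the map $h|_E:E\to E$ preserves both the area form $p_1(s_1)p_2(s_2)\,\mathrm ds_1\wedge\mathrm ds_2$ and the function $a_1(s_1)+a_2(s_2)$.

**Step 3: conservation of probability.** In the coordinates $z=a_1(s_1)+a_2(s_2)$ and $y=a_1(s_1)$, the cell is an open convex set. Let $J_z$ be its slice at level $z$, and let $\pi(z,y)>0$ be the density of the area form. The map $h|_E$ takes the form $(z,y)\mapsto(z,\phi_z(y))$, with

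$$\phi_z(J_z)\subset J_z,\qquad\pi(z,\phi_z(y))\,\phi_z'(y)=\pi(z,y).$$

The cell has finite mass, so $\pi(z,\cdot)$ is integrable for almost every $z$. For such $z$, a primitive $F$ of $\pi(z,\cdot)$ maps $J_z$ bijectively onto a bounded interval. The function $F\circ\phi_z-F$ is constant, and translation by this constant maps $F(J_z)$ into itself. The constant is therefore zero, and $\phi_z=\mathrm{id}$. By continuity, $h=\mathrm{id}$ on each cell and hence on the plane. $\square$

*Proof of Lemma 6.* Fix $R>0$ and write $|m|=\max_{i\neq j}|m_{ij}|$. On the ball $\|s\|_1\le R$ there is a constant $C$ such that

$$|\partial_km_{ij}|\le C\,|m|\qquad\text{for distinct }i,j,k.$$

Indeed, such a bound holds near each zero of $m$ by (8), and near every other point by continuity. Compactness makes it uniform.

Let $F(r)=\max_{\|s\|_1\le r}|m(s)|$. Given $s$ in the ball and $i\neq j$, put $L=\sum_{k\ne i,j}|s_k|$. Integrating along the segment from $s_ie_i+s_je_j$ to $s$ gives

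$$|m_{ij}(s)|\le CL\int_0^1F(|s_i|+|s_j|+\tau L)\,\mathrm d\tau\le C\int_0^{\|s\|_1}F(r)\,\mathrm dr.$$

Thus $F(r)\le C\int_0^rF$ for $r\le R$, and Gronwall's inequality gives $F=0$. Since $R$ was arbitrary, $m=0$. $\square$

### A.3 Proof of Theorem 2

We use the notation of (4)–(6) and put $b(t)=\sum_ib_i(t_i)$.

We first determine the structure of the competing sources. The critical set $Z$ of $a$ is a nonempty closed submanifold of dimension $d-k$, along which the Hessian has rank $k$. The same holds for $b$. Its critical set is $h(Z)=\prod_iZ_i$, where $Z_i=\{b_i'=0\}$.

The rank at $t\in h(Z)$ counts the indices with $b_i''(t_i)\ne0$, and the $t_i$ range independently over the $Z_i$. Hence, after a permutation, $b_1,\dots,b_k$ are Morse. Then $Z_1,\dots,Z_k$ are discrete, so $\prod_{i>k}Z_i$ is a nonempty closed submanifold of $\mathbb R^{d-k}$ of full dimension. It is therefore all of $\mathbb R^{d-k}$, and $b_i$ is constant for $i>k$.

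Now take $s$ with $a_i'(s_i)\ne0$ for all $i\le k$, and choose $v$ and the signs $\varepsilon_i$ as in (19). Thus $v=(v_1,\dots,v_k,s_{k+1},\dots,s_d)$. For $i\le k$, let $\tilde\varepsilon_i$ be the sign of $b_i''(h_i(v))$. Subtract constants from $w$ and $\tilde w$ so that both vanish on the component $Z_v$ of $Z$ containing $v$.

We claim that $w=\tilde w$ near $v$. The argument is the standard comparison for the Agmon distance (cf. Helffer & Sjöstrand, 1984). For $x$ near $v$, the backward $Y$-trajectory of $x$ converges to a point of $Z_v$. By (12) and the Cauchy–Schwarz inequality,

$$Y\tilde w\le|\mathrm dw|_c\,|\mathrm d\tilde w|_c=Yw.$$

Integration along the trajectory gives $\tilde w(x)\le w(x)$. In the coordinates $t=h(s)$, the field $\tilde Y$ has the same form as $Y$. Exchanging their roles gives the reverse inequality near $v$, which proves the claim.

By Lemma 4, $Y=\tilde Y$ along the backward trajectory from $s$ to $v$. For $j>k$ we have $\tilde Yh_j=\tilde\varepsilon_jb_j'(h_j)|\mathrm dh_j|_c^2=0$, so $h_j(s)=h_j(v)$. The same point $v$ serves for all nearby values of $s_1,\dots,s_k$. Thus $\partial_ih_j=0$ for $i\le k<j$ on a dense set, and hence everywhere.

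The covectors $\mathrm dh_j$ with $j>k$ therefore span the same space as the $\mathrm ds_j$ with $j>k$. By (4), the remaining $\mathrm dh_i$ lie in its orthogonal complement, which is spanned by $\mathrm ds_1,\dots,\mathrm ds_k$. So $h=\hat h\times\bar h$ for diffeomorphisms $\hat h$ of $\mathbb R^k$ and $\bar h$ of $\mathbb R^{d-k}$. This finishes the proof if $k=1$.

For $k\geq2$, fix the last $d-k$ coordinates at those of the non-resonant critical point. Then $\hat h$ satisfies (4) with the restricted functions $c_1,\dots,c_k$. It satisfies (5) with the marginal densities, and (6) after adding a constant to $b_1$. Proposition 1 gives $\hat h\in\mathcal S_{\max}$. $\square$

### A.4 Proofs for Section 4

*Proof of Lemma 8.* Put $r=\sqrt{1+s_1^2}$, $C=\cos(\theta/2)$ and $S=\sin(\theta/2)$. Then

$$h_1=r(C\eta-S\tan\theta),\qquad h_2=r(S\eta+C\tan\theta),$$

$$\partial_1\theta=-\frac{\eta\sin\theta\cos\theta}{r},\qquad\partial_2\theta=\frac{\cos^2\theta}{r}.$$

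Differentiating (14) gives $Dh=R_{\theta/2}+\frac12(-h_2,h_1)^\top(\partial_1\theta,\partial_2\theta)$. Hence

$$\det Dh=1+\tfrac12(s_1\partial_2\theta-s_2\partial_1\theta)=1+\eta/2>0.$$

As $|h(s)|=|s|$, the map is a proper local diffeomorphism of $\mathbb R^2$, and therefore a diffeomorphism. Using $\sin\theta=2SC$, we obtain

$$Dh=\begin{pmatrix}CB_{11}&-SB_{12}\\ SB_{21}&CB_{22}\end{pmatrix},$$

where

$$\begin{aligned}
B_{11}&=1+\tfrac12\eta\sin^2\theta+\eta^2S^2\cos\theta, & B_{12}&=1+\tfrac12\eta\cos^2\theta+C^2\cos\theta,\\
B_{21}&=1+\tfrac12\eta\sin^2\theta-\eta^2C^2\cos\theta, & B_{22}&=1+\tfrac12\eta\cos^2\theta-S^2\cos\theta.
\end{aligned}$$

We have $|\eta|<1$ and $\cos\theta>0$, so $B_{11},B_{12}>0$. Since $S^2\cos\theta=\frac12(1-\cos\theta)\cos\theta\le\frac18$, also $B_{22}>0$. Finally,

$$B_{21}>1-\tfrac12\sin^2\theta-\cos\theta=\tfrac12(1-\cos\theta)^2\ge0.$$

Thus $\rho=B_{11}B_{21}/(B_{12}B_{22})$ is smooth and positive, and it satisfies (13). At the origin, $B_{12}=2$ and the other three factors equal $1$, so $\rho(0)=1/2$. For $s_2\ne0$ all entries of $Dh$ are nonzero, so $h\notin\mathcal S_{\max}$. $\square$

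*Proof of Theorem 4.* We may assume $s^*=0$. Two of the numbers $a_i''(0)$ have the same sign. After relabelling the sources, and exchanging the environments if necessary, $a_1''(0)$ and $a_2''(0)$ are negative. We modify only these two sources.

Fix $\beta>0$. For $i=1,2$ put

$$\psi_i=p_{0,i}\,e^{-\beta a_i},\qquad y_i=\int_0^{s_i}\psi_i(t)\,\mathrm dt,\qquad V_i(y_i)=-a_i(s_i).$$

In environment $u\in\{0,1\}$, the density of $y_i$ is $e^{-(\beta+u)V_i}$, and $V_i''(0)>0$. Modify $\psi_i$ and $V_i$ outside a neighborhood of $0$ so that $y_i$ ranges over $\mathbb R$ and $V_i''$ lies between two positive constants. Normalize the densities $e^{-(\beta+u)V_i}$ and transform them back to $s_i$. The resulting densities are constant multiples of $p_{u,i}$ near $0$. Their log-ratio has exactly one critical point, which is non-degenerate.

The vector field

$$X(y)=\big(-V_2'(y_2),\,V_1'(y_1)\big)$$

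is globally Lipschitz and divergence free, and it conserves $V_1+V_2$. Its flow $\Phi_\tau$ therefore preserves both source distributions. Since $DX$ is bounded, we have, uniformly in $y$,

$$D\Phi_\tau(y)=\mathrm{Id}+\int_0^\tau\begin{pmatrix}0&-V_2''\\ V_1''&0\end{pmatrix}(\Phi_t(y))\,\mathrm dt+O(\tau^2).$$

For small $\tau>0$, the map $h=\Phi_\tau$ thus satisfies $\partial_1h_1>0$, $\partial_2h_2>0$, $\partial_1h_2>0$ and $\partial_2h_1<0$ everywhere. So $h\notin\mathcal S_{\max}$, and (13) holds for a smooth positive $\rho$. Lemma 7 gives two equivalent planar models related by $h$. Returning to the coordinates $s_1,s_2$ and appending $x_i=s_i$ for $i\ge3$ proves the first claim.

For centered Gaussians, $a_i=\text{const}-\kappa_is_i^2/2$ with $\kappa_i>0$ for $i=1,2$. If $\beta$ is small, then $\psi_i$ is a multiple of a centered Gaussian density. Modify it only outside $[-R,R]$, so that it stays smooth, positive, even and non-increasing in $|s_i|$, and is constant for large $|s_i|$. Define $y_i$ and $V_i$ by the formulas above, using the modified $\psi_i$ and the original $a_i$. Then $y_i$ ranges over $\mathbb R$, and

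$$V_i''=\kappa_i\,\frac{\psi_i-s_i\psi_i'}{\psi_i^3}$$

lies between two positive constants. So the construction applies. The unnormalized densities $\psi_ie^{(\beta+u)a_i}$ equal $p_{u,i}$ on $[-R,R]$. They are dominated by the integrable function $\psi_i(0)e^{(\beta+u)a_i}$, which does not depend on $R$. By dominated convergence, the modified sources tend to the given ones in total variation as $R\to\infty$. $\square$
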